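\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{assumption}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\maximize}{maximize}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Bc{\mathcal{B}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}

\title[Sharp lower bounds in competition for an Exclusive Agent]{Competition for an Exclusive Agent: sharp lower bounds for the black-box approximation of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies how fast deterministic methods can locate the equilibrium utility of an Agent for whom two Principals compete. The methods access the model only by solving Principal-Agent problems at chosen reservation utilities, as do the bisection and Newton methods of Brice\~no-Arias, Hern\'andez-Santib\'a\~nez and Moreno-Garrido. Our lower bounds use two outcomes and smooth convex costs. When wages have a floor and the utility is smooth and either linear or strictly concave, we construct a family with smooth value functions on which bisection is exactly optimal for every number $N$ of solves. Without a floor, and for a class of utilities that contains the exponential and logarithmic ones, the best worst-case error on a neighborhood of a given cost is $(\theta\Lambda+o(1))^N/N!$, as $N$ grows and then the neighborhood shrinks. Here $\theta=0.2784\ldots$ solves $\theta e^{1+\theta}=1$, and $\Lambda$ is the Lebesgue measure of the set of logarithms of the marginal costs of the equilibrium contracts. A Newton iteration that overshoots slightly attains this rate. The same proofs give the sharp constant for finding the zero of a convex function with slopes in a given compact interval of negative numbers.
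\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\textbf{The Principal-Agent problem.} A risk-neutral Principal (she) pays a wage $\xi$, contingent on an outcome $X$, to an Agent (he) whose hidden action $a\in A$ determines the law of $X$. The Agent has a utility $u$ for money and bears a cost $c(a)$. If he must be guaranteed the utility level $R$, the Principal solves
\begin{equation}\label{e:P}\tag{$P_R$}
\begin{array}{cl}
\displaystyle\maximize_{(\xi,a)} & \E^a[X-\xi]\\[0.15cm]
{\scriptstyle\text{subject to}} & \E^a[u(\xi)]-c(a)\ge R,\\[0.1cm]
& a\in\displaystyle\argmax_{b\in A}\ \E^b[u(\xi)]-c(b).
\end{array}
\end{equation}
We write $V(R)$ for the value and $S(R)$ for the solution set. The \emph{marginal cost} of a solution is
\[
\lambda(\xi,a):=\E^a\big[1/u'(\xi)\big].
\]
It is the price of raising the Agent's utility uniformly over outcomes, and it equals the multiplier of the participation constraint in the setting of \cite{H79}.

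\subsection*{Competition and thresholds}
In the game of Brice\~no-Arias, Hern\'andez-Santib\'a\~nez and Moreno-Garrido \cite{BHM}, two Principals make simultaneous offers and the Agent works only for the one he prefers. These authors show that equilibria are governed by the \emph{thresholds} at which the two value functions change sign. The Agent's equilibrium utility lies between the thresholds, and their order determines which tie-breaking rules admit an equilibrium. They approximate each threshold by bisection, or by Newton's method with $-\lambda$ as the slope.

Each iteration requires a global solution of the bilevel problem \eqref{e:P}, for instance by the method of \cite{RS15}. It is therefore natural to ask how accurate any method can be after $N$ solves. For an affine utility and unrestricted wages, one solve is enough \cite[Section 2.4]{BHM}. In other cases, the known lower bounds for scalar equations do not answer the question. Not every decreasing function is a value function, and a solve returns an entire contract, which carries information about the Agent's cost.

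\subsection*{Main results}
We consider deterministic methods that learn about the cost only through solves of \eqref{e:P}. The answer depends on whether wages have a floor.

Suppose first that they do not. We consider two outcomes, smooth convex costs, and a smooth utility with $u''<0$ and $(u^{-1})'''\ge0$. Given a cost with threshold $R^\star$, let
\begin{equation}\label{e:Lambda}
\Lambda:=\big|\{\ln\lambda(\xi,a):(\xi,a)\in S(R^\star)\}\big|,
\end{equation}
where $|\cdot|$ is Lebesgue measure, and let $\theta=0.2784\ldots$ be the solution of $\theta e^{1+\theta}=1$. Theorem~\ref{t:main} shows that the best worst-case error over a $C^k$-neighborhood of this cost, for any $k\ge2$, is
\[
\frac{(\theta\Lambda+o(1))^N}{N!},
\]
as $N$ grows and then the neighborhood shrinks. The method that attains this error works for any finite number of outcomes and does not need $V$ to be differentiable. A positive $\Lambda$ requires a continuum of optimal contracts, but such problems are $C^2$-close to every problem that has an interior optimal action at its threshold. On each small $C^2$-neighborhood of the latter, accuracy $\varepsilon$ therefore takes $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ solves (Corollary~\ref{c:count}).

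Suppose now that wages must be non-negative. For every smooth utility that is linear or strictly concave, Theorem~\ref{t:floor} gives a family of two-outcome problems, with thresholds in an interval $J$, whose best worst-case error is exactly $2^{-N-1}|J|$. Bisection thus cannot be improved, even though all the value functions are $C^\infty$ with negative derivative on $J$. These derivatives are not bounded away from zero uniformly over the family. With such a bound, methods that stay in $J$ can still need order $\ln(1/\varepsilon)$ solves (Proposition~\ref{p:conditioned}).

\subsection*{Related literature}
Competition for an exclusive Agent was studied earlier in \cite{BM93}. We write contracts in utility units as in \cite{GH83}, and we use the uniform shift of a contract as in \cite[Lemma A.1]{BHM}. The condition $(u^{-1})'''\ge0$ says that absolute prudence is at most three times absolute risk aversion. It comes from the study of wealth effects in \cite{TW99}. For moral hazard with bounded payments, see \cite{JKS08}.

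For scalar equations, the optimality of bisection over large classes of functions is classical \cite{Sik82}. Minimax search is studied in \cite{GM77} for functions with bounded difference quotients, and in \cite{GJ59} for convex functions. The closest work is the recent preprint \cite{MOR}, which obtains minimax rates for monotone concave equations over a scale of smoothness classes. In the least regular class, its lower and upper bounds have the form $(c/N)^N$ and $(C/N)^N$. The order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ is thus known for scalar equations. To our knowledge, the exact constant is new even in the scalar case (Corollary~\ref{c:scalar}), as is the realization of these sharp bounds by contracting problems.

Our lower bounds use a resisting oracle in the sense of \cite{NY83}. The upper bound refines the principle that a poor Newton step forces a change of slope \cite{Rad92}. A different overshoot, which doubles the step, is used in \cite{DKNV}. Local minimax complexity is studied for stochastic convex optimization in \cite{ZCDL}.

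\subsection*{Overview of the paper}
Section~\ref{sec:model} defines the search problem and solves it when wages have no floor. Section~\ref{sec:floor} treats wages with a floor. Section~\ref{sec:examples} applies the results to the usual utilities and to scalar equations, and Section~\ref{sec:conclusion} discusses their scope. The Appendix contains the auxiliary results on two-outcome problems.

\section{The search problem and its complexity}\label{sec:model}

The outcome $X$ takes finitely many values, and wages range over an interval $I$ that is unbounded above. The utility $u\colon I\to\R$ is continuous and concave, and it is $C^\infty$ with $u'>0$ in the interior of $I$. We set $h:=u^{-1}$ and $\bar u:=\sup u$. We say that \emph{wages have no floor} if $I$ is open and $u$ is unbounded below.

If $\xi$ induces the action $a$, so does the \emph{shifted contract} $h(u(\xi)+\delta)$, and the Agent's utility changes by $\delta$. This contract is defined for all small $\delta>0$. When wages have no floor, it is also defined for all $\delta<0$.

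A problem has \emph{threshold} $R^\star$ if $V(R)$ has the sign of $R^\star-R$ for every $R$, where $V(R)=-\infty$ if \eqref{e:P} is infeasible. In the game of \cite{BHM}, each Principal offers an incentive compatible pair $(\xi,a)$. The Agent takes the better offer and breaks ties in favor of Principal $i$ with probability $\gamma_i$. A Principal who does not hire him earns zero. The next lemma is essentially the symmetric case of \cite[Theorem 2.6]{BHM}. We give a proof that also allows a floor.

\begin{lem}\label{l:game}
Let both Principals face the same problem, with threshold $R^\star$ and with $S(R)\ne\emptyset$ for $R\le R^\star$. Then a pure Nash equilibrium exists for every $(\gamma_1,\gamma_2)$, and each one gives the Agent the utility $R^\star$.
\end{lem}

\begin{proof}
A pair in $S(R^\star)$ has zero profit, so it gives utility exactly $R^\star$. If both Principals offer it, no offer that the Agent might accept has positive profit. This is an equilibrium.

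In any equilibrium, let $U$ be the utility of the best offer. Each Principal can secure the payoff zero, so $U\le R^\star$. Suppose that $U<R^\star$. One Principal hires the Agent with probability at most $1/2$ and earns at most $V(U)/2$. By shifting a pair in $S(U)$ slightly upward, she would earn almost $V(U)>0$, a contradiction.
\end{proof}

A lower bound for thresholds is therefore a lower bound for equilibrium utilities.

\begin{definition}
Let $\Pc$ be a family of problems with thresholds. A method with $N$ solves knows $\Pc$ and chooses at most $N$ levels $R\in\R$, each as a function of the previous answers. The answer at $R$ consists of $V(R)$ and, if there is one, an element of $S(R)$ with its marginal cost. The method then returns a number $\hat R$. Its error is the supremum of $|\hat R-R^\star|$ over $\Pc$ and over the possible answers. The infimum of this error over all methods is denoted by $e_N(\Pc)$.
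\end{definition}

Our lower bounds concern \emph{two-outcome problems}. In these, $A=[\underline a,\bar a]\subset\left]0,1\right[$, and $X$ equals $x_1$ with probability $a$ and $x_0<x_1$ otherwise. A \emph{cost} is a function $c\in C^\infty(A)$ with $c'>0$ and $c''>0$. With the other data fixed, we identify a problem with its cost and write
\[
\Bc^k_\varrho(c_0):=\Big\{\text{costs }c:\ \max_{0\le j\le k}\|c^{(j)}-c_0^{(j)}\|_\infty<\varrho\Big\}.
\]
The proofs of the lower bounds apply without change if an answer contains all of $S(R)$ and all the derivatives of $c$ at the optimal actions.

\subsection{A Newton method that overshoots}

When wages have no floor, $V$ is convex up to a quadratic term, so a Newton step tends to land to the left of the threshold. We correct this by adding a small fraction of the step length. The size of the correction comes from the inequality
\begin{equation}\label{e:theta}
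(\forall y\ge0)\quad |1-y|\le e^{\theta y}.
\end{equation}
It is clear for $y\le1$. For $y\ge 1$, the maximum of $(y-1)e^{-\theta y}$ is $e^{-1-\theta}/\theta=1$.

Below, $J$ is an interval that contains the threshold, $\Lambda>0$ is a parameter, and $\lambda(q)$ is the marginal cost returned at the level $q$.
\[
\begin{array}{l}
\text{Function }\mathsf{O}[J,\Lambda,N]\\
\left\lfloor
\begin{array}{l}
\omega=\theta\Lambda/N\\
\text{Bisect $J$ until its length is at most $N^{-3}$, and solve at its midpoint $q$}\\
\text{While }V(q)\ne0\\
\left\lfloor
\begin{array}{l}
\text{Solve at }q'=q+\big(V(q)+\omega|V(q)|\big)/\lambda(q)\\
\text{If }|V(q')|>N^{-1/4}|V(q)|\text{, bisect the interval with ends $q$ and $q+NV(q)$}\\
\qquad\text{until a midpoint $q'$ satisfies }|V(q')|\le N^{-1/4}|V(q)|\\
q=q'
\end{array}\right.\\
\text{Return the current $q$ when the loop ends or the $N$ solves are exhausted.}
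\end{array}\right.
\end{array}
\]

\begin{prop}\label{p:upper}
Let $\Pc$ be a family of problems with a common utility, no wage floor, and thresholds in a bounded interval $J$. Let $\rho>0$, and let $K\subset I$ and $\Lc\subset\R$ be compact. Suppose that each problem has solutions at all levels within $\rho$ of its threshold, and that all these solutions have wages in $K$ and satisfy $\ln\lambda\in\Lc$. If $\Lambda>0$ and $\Lambda\ge|\Lc|$, then the error of $\mathsf O[J,\Lambda,N]$ on $\Pc$ is at most $e^{o(N)}(\theta\Lambda)^N/N!$.
\end{prop}

Note that the choice $\Lc=-\ln u'(K)$ is always allowed.

\begin{proof}
All estimates are uniform over $\Pc$, and $N$ is large. We translate levels so that $R^\star=0$. Shifting a solution at level $R$ by $R'-R$ gives a feasible pair at level $R'$, and $h''$ is bounded near $u(K)$. Hence, after reducing $\rho$, there is $M>0$ such that
\begin{equation}\label{e:semi}
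(\forall R,R'\in[-\rho,\rho])\quad V(R')\ge V(R)-\lambda(R)(R'-R)-M(R'-R)^2.
\end{equation}
For $0<|q|\le\rho$, set $m(q):=-V(q)/q$. Using \eqref{e:semi} with $(R,R')=(q,0)$ and $(0,q)$, we get
\begin{equation}\label{e:chord}
\operatorname{sign}(q)\big(m(q)-\lambda(q)\big)\ge-M|q|,\qquad \operatorname{sign}(q)\big(\lambda(0)-m(q)\big)\ge-M|q|.
\end{equation}
In particular, $m$ lies between two positive constants near $0$.

Let $q_0,q_1,\dots$ be the successive values of $q$. We may assume that none is zero. The bounds on $m$ show that the interval bisected inside the loop contains $0$, and that each pass through the loop takes $O(\ln N)$ solves. They also give $|q_{j+1}|\le\eta|q_j|$ with $\eta=O(N^{-1/4})$. Set
\[
\varsigma_j:=\operatorname{sign}(q_j),\quad m_j:=m(q_j),\quad\lambda_j:=\lambda(q_j),\quad t_j:=\varsigma_j(m_j-\lambda_j),\quad\zeta:=MN^{-3}.
\]
Then $t_j\ge-\zeta$, and the first point tried after $q_j$ is
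\begin{equation}\label{e:trial}
q_j'=|q_j|\,\frac{m_j}{\lambda_j}\Big(\omega-\frac{t_j}{m_j}\Big).
\end{equation}

We claim that the following intervals, some of which may be empty, are pairwise disjoint:
\[
I_j:=\{m_j-\varsigma_jy:\ \zeta<y<(1-\eta)t_j-\zeta\}.
\]
By \eqref{e:chord}, $I_j$ lies below $\lambda(0)$ if $\varsigma_j=1$ and above $\lambda(0)$ if $\varsigma_j=-1$. It remains to consider $i<j$ with $\varsigma_i=\varsigma_j$ and $t_j>0$. Applying \eqref{e:semi} with $(R,R')=(q_j,q_i)$ and dividing by $|q_i|$ gives
\[
\varsigma_j(m_j-m_i)\ge t_j\big(1-|q_j|/|q_i|\big)-M|q_i|\ge(1-\eta)t_j-\zeta.
\]
Thus $m_i$ separates $I_i$ from $I_j$, which proves the claim.

The intervals lie in a bounded set and $|I_j|\ge(1-\eta)|t_j|-2\zeta$, so $\sum_j|t_j|=O(1)$. Call $j$ \emph{good} if $|t_j|\le N^{-1/2}$. All but $O(\sqrt N)$ indices are good. For a good $j$, \eqref{e:trial} gives $|q_j'|=O(N^{-1/2})|q_j|$, so $q'_j$ is accepted after one solve. The number $n$ of completed good passes is therefore $N-O(\sqrt N\ln N)$.

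For a good $j$, the interval $\ln I_j$ has length $(1+O(N^{-1/2}))|I_j|/m_j$ and lies within $O(N^{-1/2})$ of $\Lc$. Since $\Lc$ is compact, the measure of this neighborhood tends to $|\Lc|$. Disjointness now yields
\[
\sum_{j\text{ good}}|t_j|/m_j\le\Lambda+o(1).
\]
Finally, \eqref{e:theta}, \eqref{e:trial} and $t_j\ge-\zeta$ give, for each completed good pass,
\[
|q_{j+1}|/|q_j|\le\big(1+O(N^{-1/2})\big)\,\omega\,\exp\Big(\frac{\theta|t_j|}{\omega m_j}\Big).
\]
The other passes do not increase $|q|$. As $\theta\Lambda/\omega=N$, the final error is at most $\omega^ne^{N+o(N)}=\omega^Ne^{N+o(N)}$. We conclude by Stirling's formula.
\end{proof}

\subsection{A matching lower bound}

In the rest of this section we consider two-outcome problems under the following assumption.

\begin{assumption}\label{a:U}
Wages have no floor, $u''<0$, $h'''\ge0$, and $\E^{\bar a}[X]>\inf I$.
\end{assumption}

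By Lemma~\ref{l:formulas}, every cost $c$ then has a threshold. We write $\Lambda(c)$ for the quantity \eqref{e:Lambda}. The same lemma shows that the cheapest contract inducing $a>\underline a$ at level $R$ pays the utilities
\[
v_0=R+c(a)-ac'(a),\qquad v_1=v_0+c'(a).
\]
Its profit and marginal cost are
\begin{equation}\label{e:F}
\begin{aligned}
F_c(a,R)&:=(1-a)\big(x_0-h(v_0)\big)+a\big(x_1-h(v_1)\big),\\
\lambda_c(a,R)&:=-\partial_RF_c(a,R)=(1-a)h'(v_0)+ah'(v_1),
\end{aligned}
\end{equation}
with $F_c=-\infty$ if $v_1\ge\bar u$. Moreover, $\lambda_c$ is strictly increasing in $a$.

The idea of the lower bound is to keep two optimal actions at the current threshold. The higher one dominates the actions between them at lower levels, and the lower one dominates them at higher levels. We can then improve two intermediate actions without changing any previous answer. Each such change uses up part of the set in \eqref{e:Lambda}.

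\begin{prop}\label{p:lower}
Suppose that Assumption~\ref{a:U} holds. Let $c_0$ be a cost with $\Lambda:=\Lambda(c_0)>0$, let $k\ge2$ and let $\varrho>0$. There is $C>0$ such that, for all large $N$ and every method with $N$ solves, two costs in $\Bc^k_\varrho(c_0)$ give the method the same answers and have thresholds at least $N^{-C}(\theta\Lambda)^N/N!$ apart.
\end{prop}

\begin{proof}
After adding a constant to $c_0$, its threshold is $0$. Set
\[
Z:=\{a\in A:F_{c_0}(a,0)=0\},\qquad\sigma(a):=\ln\lambda_{c_0}(a,0),\qquad\zeta:=N^{-5}.
\]
By Lemma~\ref{l:formulas}, $Z$ is compact, $|\sigma(Z)|=\Lambda$, and $\sigma$ is smooth and strictly increasing on $[\min Z,\max Z]$. Fix a Lipschitz constant $C_0$ of $\sigma$ on this interval, large enough that, for large $N$,
\begin{equation}\label{e:slope}
|\ln\lambda_c(a,R)-\sigma(b)|\le C_0\zeta\quad\text{if } b\in Z,\ |a-b|\le\zeta,\ |R|\le\zeta,\ c\in\Bc^k_\zeta(c_0).
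\end{equation}

\emph{Step 1: the state.} We answer the method while maintaining the following objects.
\begin{enumerate}[label=(\alph*)]
\item A cost $c\in\Bc^k_\zeta(c_0)$, with threshold $z\ge0$, that is consistent with all previous answers.
\item An interval $\left]l,r\right[\subset[-\zeta^{k+1},\zeta^{k+1}]$ that contains $z$ and no previous level.
\item Points $b^-<b^+$ of $Z$ such that $c=c_0$ on $\left]b^-+\zeta,b^+-\zeta\right[$, and actions $a^\pm$ such that $|a^\pm-b^\pm|\le\zeta$ and $F_c(a^\pm,z)=0$.
\item A positive number $\mu\le|\sigma(Z\cap[b^-,b^+])|$.
\end{enumerate}
Initially, $c=c_0$, $r=-l=\zeta^{k+1}$, $a^-=b^-=\min Z$, $a^+=b^+=\max Z$ and $\mu=\Lambda$. In each state we define $d$ by
\[
\frac1d=\frac1{z-l}+\frac1{r-z}.
\]

\emph{Step 2: moving the threshold.} Suppose that
\begin{equation}\label{e:move}
0<t\le d/2\qquad\text{and}\qquad3C_0\zeta\le\mu'\le\mu-t/d-(t/d)^2-6C_0\zeta.
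\end{equation}
We construct a state with the same $l$ and $r$, with threshold $z+t$, and with $\mu'$ in place of $\mu$. Let
\[
s^+:=\ln\frac{z+t-l}{z-l}+3C_0\zeta,\qquad s^-:=\ln\frac{r-z}{r-z-t}+3C_0\zeta.
\]
Then $s^++s^-\le t/d+(t/d)^2+6C_0\zeta$. Hence the compact set $\sigma(Z)\cap[\sigma(b^-)+s^-,\sigma(b^+)-s^+]$ has measure at least $\mu'$. Denote its minimum and maximum by $\sigma(\tilde b^-)$ and $\sigma(\tilde b^+)$. The points $b^-<\tilde b^-<\tilde b^+<b^+$ are at least $3\zeta$ apart. Thus the intervals $T^\pm:=[\tilde b^\pm-\zeta,\tilde b^\pm+\zeta]$ are disjoint, they lie strictly between $a^-$ and $a^+$, and $c=c_0$ on them.

By Lemma~\ref{l:bump}, we can change $c$ inside $T^-$ and $T^+$ to obtain $\tilde c\in\Bc^k_\zeta(c_0)$ with
\[
\max_{T^-}F_{\tilde c}(\cdot,z+t)=\max_{T^+}F_{\tilde c}(\cdot,z+t)=0.
\]
All other actions make a loss at $z+t$, so $z+t$ is the threshold of $\tilde c$. We take maximizers in $T^\pm$ as the new actions in (c).

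It remains to check consistency. Let $a\in T^-\cup T^+$, and let $F$ be either $F_c$ or $F_{\tilde c}$. In both cases $F(a,z+t)\le0$ and $F(a^\pm,z)=0$. From \eqref{e:slope} and the choice of $s^\pm$, we obtain
\begin{align*}
F(a,l)&\le e^{\sigma(\tilde b^+)+C_0\zeta}(z+t-l)<e^{\sigma(b^+)-C_0\zeta}(z-l)\le F(a^+,l),\\
F(a,r)&\le-e^{\sigma(\tilde b^-)-C_0\zeta}(r-z-t)<-e^{\sigma(b^-)+C_0\zeta}(r-z)\le F(a^-,r).
\end{align*}
Marginal costs increase with the action. Therefore $F(a,R)<F(a^+,R)$ for every $R\le l$, and $F(a,R)<F(a^-,R)$ for every $R\ge r$ at which $F(a,R)$ is finite. So, for either cost, no action in $T^-\cup T^+$ is optimal at a level outside $\left]l,r\right[$. The two costs agree off $T^-\cup T^+$, and hence they have the same solutions at all such levels.

\emph{Step 3: the answers.} Set $\rho_n:=1-(1+\theta)/n-(2\Lambda+1)/n^2$. Fix $n_0\ge3$ such that $(1+\theta)\Lambda/n\le1/2$ and $\rho_n\ge1-2/n$ for all $n\ge n_0$. We index the solves by $n=N+n_0,\dots,n_0+1$, in decreasing order. When the method asks for the level $q$, we proceed as follows.
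\begin{itemize}
\item If $q-z\ge\theta\mu d/n$, we keep the state.
\item Otherwise, we apply Step 2 with $t=(1+\theta)\mu d/n$ and $\mu'=\rho_n\mu$.
\end{itemize}
We answer according to the resulting cost. If $q\in\left]l,r\right[$, we then replace $l$ or $r$ by $q$ so as to preserve (b).

Let us verify \eqref{e:move}, including for one extra move with $n=n_0$. All the values of $\mu$ and $\mu'$ are at most $\Lambda$ and at least
\begin{equation}\label{e:budget}
\Lambda\prod_{n=n_0}^{N+n_0}(1-2/n)\ge\Lambda(N+n_0)^{-2}.
\end{equation}
For large $N$, this gives $6C_0\zeta\le\mu/n^2$ and $3C_0\zeta\le\mu'$. Since $(t/d)^2\le2\Lambda\mu/n^2$, condition \eqref{e:move} holds.

\emph{Step 4: the remaining uncertainty.} Let $z',d',\mu'$ be the values after the solve with index $n$. The threshold moves by at most $d/2$, so $1/d'\le1/|q-z'|+2/d$. In the first case of Step 3, we have $|q-z'|\ge\theta\mu d/n$ and $\mu'=\mu$. In the second, we have $|q-z'|\ge\mu d/n$ and
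\[
(\mu'/\mu)^{n-1}=\rho_n^{\,n-1}=e^{-1-\theta+O(1/n)}=\theta e^{O(1/n)}.
\]
In both cases, for a constant $C_1$ that depends only on $\Lambda$,
\[
d'(\mu')^{n-1}\ge\frac\theta n\,e^{-C_1/n}\,d\mu^n.
\]
We multiply these $N$ inequalities, starting from $d=\zeta^{k+1}/2$ and $\mu=\Lambda$. Since the final $\mu$ is at most $\Lambda$, the final $d$ satisfies
\[
d\ge\frac{\zeta^{k+1}}2\,(N+n_0)^{-C_1}\,\frac{n_0!\,(\theta\Lambda)^N}{(N+n_0)!}.
\]
We now make the extra move with $n=n_0$. The costs before and after it are consistent with all the answers, and their thresholds differ by at least $\mu d/n_0$. Together with \eqref{e:budget}, this proves the result.
\end{proof}

The two propositions give the main result of this section.

\begin{teo}\label{t:main}
Suppose that Assumption~\ref{a:U} holds. For every two-outcome problem with cost $c_0$ and every $k\ge2$,
\[
\lim_{\varrho\to0}\liminf_{N\to\infty}\Big(N!\,e_N\big(\Bc^k_\varrho(c_0)\big)\Big)^{1/N}
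=\lim_{\varrho\to0}\limsup_{N\to\infty}\Big(N!\,e_N\big(\Bc^k_\varrho(c_0)\big)\Big)^{1/N}
=\theta\,\Lambda(c_0).
\]
\end{teo}

\begin{proof}
The lower bound is trivial if $\Lambda(c_0)=0$, and it follows from Proposition~\ref{p:lower} otherwise. For the upper bound, let $\Lambda>\Lambda(c_0)$. The compact set in \eqref{e:Lambda} has a compact neighborhood $\Lc$ with $|\Lc|\le\Lambda$. By Lemma~\ref{l:formulas}(iii), the family $\Bc^k_\varrho(c_0)$ satisfies the assumptions of Proposition~\ref{p:upper} with this $\Lc$ when $\varrho$ is small.
\end{proof}

The constant $\Lambda(c_0)$ is at most $\ln(\ell_2/\ell_1)$, where $\ell_1$ and $\ell_2$ are the extreme marginal costs at the threshold. These are the quantities that describe a kink of $V$ in \cite[Appendix D]{BHM}. A kink alone does not make $\Lambda(c_0)$ positive, since a countable solution set gives $\Lambda(c_0)=0$. In the $C^2$ topology, however, the hard problems are close to any problem with an interior solution.

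\begin{cor}\label{c:count}
Suppose that Assumption~\ref{a:U} holds and that, at its threshold, the two-outcome problem with cost $c_0$ has an optimal action in $\left]\underline a,\bar a\right[$. For every small $\varrho>0$, the least $N$ such that $e_N(\Bc^2_\varrho(c_0))\le\varepsilon$ is
\[
(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.
\]
\end{cor}

\begin{proof}
By Lemma~\ref{l:dense}, the ball contains a ball around a cost with $\Lambda>0$. Proposition~\ref{p:lower} and Theorem~\ref{t:main} then give $\ln e_N=-N\ln N+O(N)$.
\end{proof}

\begin{rem}
Proposition~\ref{p:lower} also limits the comparison of two thresholds, on which the existence test of \cite[Section 2.3]{BHM} rests. Suppose that a method divides $N$ solves between two Principals, and answer all of them as in the proof. If $c$ and $\tilde c$ are the two final costs, the games with costs $(c,\tilde c)$ and $(\tilde c,c)$ give the same answers. Their thresholds are in opposite order and at least $N^{-C}(\theta\Lambda)^N/N!$ apart.
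\end{rem}

\section{The case of a wage floor}\label{sec:floor}

In this section $I=[0,+\infty[$, and $u$ is linear or strictly concave. We normalize $u(0)=0$. A contract that pays a zero wage cannot be shifted downward, so \eqref{e:semi} may fail.

\subsection{A family with prescribed value functions}

We describe a two-outcome contract by the utility $v$ paid at $x_0$ and a \emph{bonus} $\beta$, so that $v+\beta$ is paid at $x_1$. The Agent's best response $a(\beta)$ is unique. His utility is $v+g(\beta)$, where $g(\beta):=\max_{b\in A}(b\beta-c(b))$ and $g'=a$. With $\Delta:=x_1-x_0$, the profit is
\begin{equation}\label{e:Pi}
\Pi(v,\beta)=x_0-h(v)+a(\beta)D(v,\beta),\qquad D(v,\beta):=\Delta-h(v+\beta)+h(v).
\end{equation}
Both outcomes have probability bounded away from zero, so the contracts with profit at least a given number form a compact set. In particular, $S(R)$ is non-empty and compact whenever \eqref{e:P} is feasible. Suppose that $v>0$ and that $a(\beta)$ is interior. If we raise $\beta$ and lower $v$ so as to keep the utility constant, the profit changes at the rate
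\begin{equation}\label{e:iso}
a'(\beta)D(v,\beta)-a(\beta)\big(1-a(\beta)\big)\big(h'(v+\beta)-h'(v)\big).
\end{equation}

We will prescribe the profit on the floor, $\pi(\beta):=\Pi(0,\beta)$, and recover the cost from it. Fix
\[
0<\beta_-<\beta_1<\beta_2<l_0<r_0<\beta_+<\bar u,\qquad w:=h(\beta_+),\qquad x_0:=-w/2,\qquad x_1:=3w/2.
\]
For $\pi\in C^\infty([\beta_-,\beta_+])$, set
\begin{equation}\label{e:response}
a(\beta):=\frac{\pi(\beta)+w/2}{\Delta-h(\beta)},\qquad\text{so that}\qquad a'(\Delta-h)=\pi'+ah'.
\end{equation}
Given $\varepsilon_0\in\left]0,w/10\right[$, we call $\pi$ a \emph{profile with plateau} $[l,r]\subset\left]\beta_2,\beta_+\right[$ if
\begin{enumerate}[label=(F\arabic*)]
\item $a(\beta_-)=1/5$, $\pi'>0$ on $[\beta_-,\beta_1]$, and $\pi(\beta_1)<\pi(\beta_+)$;
\item $|\pi|+|\pi'|<\varepsilon_0$ on $[\beta_1,\beta_+]$;
\item $\pi=0$ on $[l,r]$, and $\pi'<0$ on $[\beta_2,\beta_+]\setminus[l,r]$.
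\end{enumerate}
The profile is \emph{strict} if $l=r$ and $\pi'(l)<0$. The first condition in (F1) prescribes a value $\pi(\beta_-)<-w/10$, so profiles exist for every plateau.

\begin{lem}\label{l:profile}
If $\varepsilon_0$ is small, every profile $\pi$ is the profit on the floor for a cost $c$ on $A=[1/5,a(\beta_+)]$ with $c(1/5)=0$. Moreover,
\[
\big(\forall R\in g(\left]\beta_2,\beta_+\right[)\big)\quad V(R)=\pi\big(g^{-1}(R)\big).
\]
If the profile is strict, the only optimal contract at such a level is $(0,g^{-1}(R))$.
\end{lem}

\begin{proof}
For small $\varepsilon_0$, conditions (F1), (F2) and \eqref{e:response} give $a'>0$ and $1/5\le a\le3/5$. We define $c$ by $c(1/5)=0$ and $c'=a^{-1}$. Its best response is \eqref{e:response}, extended by constants outside $[\beta_-,\beta_+]$.

Let $\beta_R:=g^{-1}(R)$, and let $(v,\beta)$ be optimal at level $R$. Since $(0,\beta_R)$ is feasible, $\Pi(v,\beta)\ge\pi(\beta_R)>\pi(\beta_+)>-\varepsilon_0$. A bonus below $\beta_-$ yields at most $\E^{1/5}[X]=-w/10$, and a bonus above $\beta_+$ yields less than $\pi(\beta_+)$. Thus $\beta\in[\beta_-,\beta_+]$. As $h$ is convex and $h(0)=0$, we have
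\[
\Pi(v,\beta)\le\pi(\beta)-h(v).
\]
By (F1) and (F2), it follows that $\beta_1<\beta<\beta_+$ and $h(v)\le2\varepsilon_0$.

If $v>0$, then \eqref{e:response} and $h'(v)\ge0$ show that \eqref{e:iso} is at least $a(\beta)^2h'(\beta)-o(1)$ as $\varepsilon_0\to0$, uniformly over profiles. This is positive for small $\varepsilon_0$, which contradicts optimality. Hence $v=0$ and $\beta\ge\beta_R$, and the conclusions follow from (F3).
\end{proof}

\subsection{Optimality of bisection}

Fix such an $\varepsilon_0$ and a profile $\pi_0$ with plateau $[l_0,r_0]$. Let $c_0$ and $g_0$ be the associated functions, and set $J:=[g_0(l_0),g_0(r_0)]$. We denote by $\Fc^k_\varrho$ the family of costs in $\Bc^k_\varrho(c_0)$ with the following properties: the threshold exists and lies in $J$, the solution is unique at every level in $J$, and $V$ is $C^\infty$ with $V'<0$ on $J$.

\begin{teo}\label{t:floor}
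Let $I=[0,+\infty[$, and let $u$ be linear or strictly concave. For every $k\ge2$, $\varrho>0$ and $N\ge0$,
\[
e_N\big(\Fc^k_\varrho\big)=2^{-N-1}|J|.
\]
This error is attained by bisection.
\end{teo}

\begin{proof}
Bisecting $N$ times and returning the midpoint gives the upper bound.

For the lower bound, we start from $\pi_0$ and maintain a profile $\pi$ with plateau $[l,r]\subset[l_0,r_0]$ and the following properties. Its cost belongs to $\Bc^k_\varrho(c_0)$ and is consistent with all previous answers. We have $g=g_0$ on $[l,r]$ and at $\beta_2$ and $\beta_+$. Finally, no solution at a previous level has its bonus in $[l,r]$. Infeasible levels can be ignored, since they are the levels $R\ge\bar u$ for all our costs.

\emph{Step 1: shrinking the plateau.} Let $[l',r']\subset[l,r]$. The previous solution sets are compact. Hence there is a compact interval $T\subset\left]\beta_2,\beta_+\right[$ that contains $[l,r]$ in its interior and contains no bonus of a previous solution. Let $U$ be an open interval that contains $[l,r]$ and whose closure lies in the interior of $T$. Choose a smooth function $\varphi$, supported in $T$, such that
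\[
\varphi=0\text{ on }[l',r'],\qquad\varphi'<0\text{ on }U\setminus[l',r'],\qquad\int_{\beta_-}^{l'}\frac{\varphi}{\Delta-h}=\int_{r'}^{\beta_+}\frac{\varphi}{\Delta-h}=0.
\]
The integral conditions can be met by adjusting $\varphi$ outside $U$. For small $\epsilon>0$, the function $\pi+\epsilon\varphi$ is a profile with plateau $[l',r']$, because $\pi'\le0$ on $U$ and $\pi'<0$ on the compact set $T\setminus U$. Its cost remains in $\Bc^k_\varrho(c_0)$. The functions $a$ and $g$ are unchanged outside $T$ and on $[l',r']$.

For small $\epsilon$, the solutions at each previous level $R$ are unchanged as well. Indeed, contracts with bonus outside $T$ keep their utility and profit. Suppose that, along a sequence $\epsilon\to0$, there were feasible contracts with bonus in $T$ and profit at least $V(R)$. A limit point would be a solution of the unperturbed problem with bonus in $T$, which is impossible.

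\emph{Step 2: the answers.} Let the method ask for the level $q$. Define $\beta_m$ by $g_0(\beta_m)=(g_0(l)+g_0(r))/2$. We distinguish two cases, and in each we answer after changing the profile.

Suppose first that no solution at level $q$ has its bonus in $[l,\beta_m]$. We apply Step 1 with $[l',r']=[l,\beta_m]$. By compactness, the feasible contracts with bonus in this interval have profits bounded by a number smaller than $V(q)$, and the perturbation does not affect them. On the other hand, an old solution shifted upward by $O(\epsilon)$ is feasible and earns $V(q)-O(\epsilon)$. So, for small $\epsilon$, no new solution has its bonus in $[l',r']$.

Suppose now that some solution $(v,\beta_0)$ has $\beta_0\in[l,\beta_m]$. We claim that $D(v,\beta_0)>0$. This is clear if $v=0$ or if $u$ is linear. Otherwise \eqref{e:iso} vanishes by optimality, and the claim follows from $h'(v+\beta_0)>h'(v)$.

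We apply Step 1 with $r'=r$ and with $l'$ slightly larger than $\beta_m$. The perturbation lowers $g(\beta_0)$ by $\epsilon\delta$, where $\delta:=\int_{\beta_0}^{l'}\varphi/(\Delta-h)>0$. The contract $(v+\epsilon\delta,\beta_0)$ is therefore feasible. By \eqref{e:Pi}, for small $\epsilon$ its new profit is at least
\[
V(q)+\epsilon\Big(\frac{D(v,\beta_0)}{\Delta-h(\beta_0)}\,\varphi(\beta_0)-L\delta\Big),
\]
where $L$ is a Lipschitz constant of $h$ on an interval slightly longer than $[0,v+\beta_0]$. We choose $\varphi$ with $\varphi(\beta_0)=1$ and decreasing so quickly after $\beta_0$ that the bracket is positive. Feasible contracts with bonus in $[l',r']$ still earn at most the old value $V(q)$, so none of them is optimal.

\emph{Step 3: conclusion.} Let $\eta>0$. By taking $l'$ close enough to $\beta_m$ in the second case, we ensure that $g_0(r)-g_0(l)\ge(1-\eta)2^{-N}|J|$ after $N$ solves. Take any $\beta^\star\in[l,r]$, and apply Step 1 with $l'=r'=\beta^\star$ and $\varphi'(\beta^\star)<0$. The resulting profile is strict. By Lemma~\ref{l:profile}, its cost belongs to $\Fc^k_\varrho$ and has threshold $g_0(\beta^\star)$. All these costs are consistent with the answers, so the error is at least $(1-\eta)2^{-N-1}|J|$. We conclude by letting $\eta\to0$.
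\end{proof}

The value functions in this proof may be very flat near the threshold. The next result shows that the factorial rate is lost even when they are not.

\begin{prop}\label{p:conditioned}
In the setting of Theorem~\ref{t:floor}, for every $\varrho>0$ there are $\nu,\kappa>0$ with the following property. On the costs in $\Fc^2_\varrho$ for which $\nu\le|V'|\le1/\nu$ on $J$, every method that uses $N$ levels in $J$ has error at least $\kappa^{N+1}$.
\end{prop}

\begin{proof}
We start from a strict profile given by Step 3 above with no solves, and with threshold in the interior of $J$. Let $\chi$ be a smooth function supported in $\left]-1,1\right[$, with $\chi(y)=y$ on $[-1/2,1/2]$. We maintain a strict profile with plateau $\{\beta^\star\}$ and a small $s>0$ such that no previous solution has its bonus in $[\beta^\star-s,\beta^\star+s]$.

A \emph{move} adds $\epsilon s^2\chi((\beta-\beta^\star)/s)$ to $g$, for a fixed small $\epsilon$. On the middle half of the interval, this raises $a$ by $\epsilon s$. As long as $g$ stays in a small $C^2$-neighborhood of its initial value, the profile stays strict and $\beta^\star$ increases by an amount between $\epsilon s/C$ and $C\epsilon s\le s/4$, for a constant $C\ge1$. By Lemma~\ref{l:profile}, the previous answers do not change.

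Set $\kappa_0:=\epsilon/(3C)$. Given a level $q\in J$, we make a move if and only if $|g^{-1}(q)-\beta^\star|\le\kappa_0s$. A move fixes $g$ at the old $\beta^\star$ and raises its slope on the middle half, so $g^{-1}(q)$ stays within $\kappa_0s$ of the old $\beta^\star$. In either case, $g^{-1}(q)$ ends up more than $\kappa_0s$ away from the current $\beta^\star$. We answer, and we replace $s$ by $\kappa_0s$.

Each move is supported in the middle half of all earlier moves, where their second derivatives vanish. The total change of $g$ is thus $O(\epsilon)$ in $C^2$, uniformly in $N$. For small $\epsilon$, the costs remain in $\Fc^2_\varrho$ and $|V'|$ remains between two positive constants on $J$. A final move changes the threshold by at least a constant times $\kappa_0^N$ without changing any answer.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Exponential and logarithmic utilities}
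For $u(x)=1-e^{-\eta x}$ on $\R$, we have $h(v)=-\ln(1-v)/\eta$. For $u(x)=\ln(1+\eta x)$ on $\left]-1/\eta,+\infty\right[$, we have $h(v)=(e^v-1)/\eta$. Both satisfy the conditions on $u$ in Assumption~\ref{a:U}.

For any utility satisfying these conditions, there are problems to which Corollary~\ref{c:count} applies. Take $A=[1/4,3/4]$, a cost $c$, and a level $R$ at which $F_c(1/2,R)$ is finite. Choose $x_1-x_0$ so large that the action $1/2$ is more profitable than the action $1/4$. Add to $c$ a large smooth convex function that vanishes on $[1/4,1/2]$, so that the action $1/2$ is also more profitable than the action $3/4$. Finally, translate both outcomes so that $V(R)=0$.

\subsection{Constant relative risk aversion (CRRA) utilities}
Theorem~\ref{t:floor} applies to $u(x)=x^{1-\eta}/(1-\eta)$ on $[0,+\infty[$ for every $\eta\in[0,1[$. It also applies to the two preceding utilities when wages are required to be non-negative.

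\subsection{Comparison with Newton's method}
Our proofs also settle the scalar problem, in which an answer consists of the value and a subgradient.

\begin{cor}\label{c:scalar}
Let $0<\ell_1<\ell_2$, and let $\Pc$ be the family of convex functions on $\R$ with slopes in $[-\ell_2,-\ell_1]$ and a zero in $[-1,1]$. Then $(N!\,e_N(\Pc))^{1/N}\to\theta\ln(\ell_2/\ell_1)$.
\end{cor}

\begin{proof}
Inequality \eqref{e:semi} holds by convexity, so the proof of Proposition~\ref{p:upper} applies with $\Lc=[\ln\ell_1,\ln\ell_2]$. For the lower bound, consider the functions $\max_{b\in\Lc}F(b,\cdot)$, where $F(b,R)=e^b(z_b-R)$ and initially every $z_b$ is $0$. The proof of Proposition~\ref{p:lower} applies with $Z=\Lc$ and $\sigma(b)=b$. In place of Lemma~\ref{l:bump}, we set $z_{\tilde b^\pm}=z+t$.
\end{proof}

Newton's iteration does not attain this constant. Let $\Lambda=\ln(\ell_2/\ell_1)$ and $\delta=\Lambda/N\le1/2$. Set $z_{-1}=-1$ and $z_j=z_{j-1}+\delta^j$, and consider
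\[
R\mapsto\max_{0\le j\le N}\ell_2e^{-j\delta}(z_j-R).
\]
Only the $j$-th term is active at $z_{j-1}$, because $1+\delta+\dots+\delta^i<e^{i\delta}$ for $i\ge1$. Started at $-1$, the iteration reaches $z_{N-1}$ after $N$ evaluations and has error $(\Lambda/N)^N$. This corresponds to the constant $1/e=0.3678\ldots$ in place of $\theta$.

With a floor, the difference is larger. The safeguarded Newton method of \cite[Section 2.3]{BHM} bisects only when an iterate leaves the bracket, and it is stated there that this keeps it within a constant factor of bisection. That statement does not extend to a binding floor, where $-\lambda$ need not be the derivative of $V$. For the strict profiles in the proof of Theorem~\ref{t:floor}, we have $|V|<\varepsilon_0$ and $\lambda\ge h'(\beta_2)/5$ on $J$, while $|J|\ge(r_0-l_0)/5$. Started at an end of $J$, the method moves by $O(\varepsilon_0)$ per iteration. It needs at least order $1/\varepsilon_0$ iterations to halve the bracket, and $\varepsilon_0$ can be arbitrarily small.

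\section{Conclusion}\label{sec:conclusion}

We have determined how far the threshold searches of \cite{BHM} can be accelerated in two regimes. Without a wage floor, the freedom to shift a contract in both directions gives a factorial rate whenever the optimal wages stay in a compact set. For two-outcome problems under Assumption~\ref{a:U}, the sharp local constant is $\theta\Lambda$. With a floor, there are smooth problems on which bisection is exactly optimal.

The lower bounds concern deterministic methods that treat the solver as a black box. They do not apply to a method that is given the cost explicitly and, for example, maximizes the Agent's utility under a zero-profit constraint. They also use perturbations that leave the class of quadratic costs used in the experiments of \cite{BHM}. We have not determined the local constant when $h'''\ge0$ fails or when there are more than two outcomes, although Proposition~\ref{p:upper} covers both cases.

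\appendix

\section{Properties of the two-outcome problem}

Throughout the Appendix, Assumption~\ref{a:U} holds and $h=+\infty$ on $[\bar u,+\infty[$. We write $F_c(a,R)=\Phi(a,R+c(a),c'(a))$, where
\[
\Phi(a,y,\beta):=\E^a[X]-(1-a)h(y-a\beta)-ah\big(y+(1-a)\beta\big).
\]
Where $\Phi$ is finite, the derivative
\begin{equation}\label{e:Phibeta}
\partial_\beta\Phi=-a(1-a)\big(h'(y+(1-a)\beta)-h'(y-a\beta)\big)
\end{equation}
has the sign of $-\beta$. The profit from a constant wage at level $R$ is $F^\flat_c(R):=\Phi(\underline a,R+c(\underline a),0)$.

\begin{lem}\label{l:formulas}
The following hold for every cost $c$.
\begin{enumerate}[label=(\roman*)]
\item At level $R$, the unique cheapest contract for a feasible action $a>\underline a$ is the one in \eqref{e:F}, and for $\underline a$ it is a constant wage. Hence $V(R)=\max\{F_c^\flat(R),\max_AF_c(\cdot,R)\}$.
\item Where $F_c$ is finite, $\partial_a\lambda_c>0$. If $F_c(a,R)$ is finite, then so is $F_c(b,R')$ for $b\le a$ and $R'\le R$.
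\item The problem has a threshold $R^\star$, which is continuous in $c$ for the $C^1$ norm, and $S(R^\star)$ is compact. For costs $C^1$-close to $c$ and levels close to $R^\star$, solutions exist and lie in any given neighborhood of $S(R^\star)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i): Contracts can be shifted downward, so the participation constraint binds. Let $\beta=v_1-v_0$. Incentive compatibility reads $\beta=c'(a)$ for an interior action, $\beta\ge c'(\bar a)$ for $\bar a$, and $\beta\le c'(\underline a)$ for $\underline a$. The result follows from \eqref{e:Phibeta}, which also gives $F_c(\underline a,R)<F_c^\flat(R)$ when the latter is finite.

(ii): We have $\partial_av_0=-ac''$ and $\partial_av_1=(1-a)c''>0$. This proves the second assertion and gives
\[
\partial_a\lambda_c=h'(v_1)-h'(v_0)+a(1-a)c''(a)\big(h''(v_1)-h''(v_0)\big)>0.
\]

(iii): The functions $F_c$ and $F^\flat_c$ are continuous in $(c,a,R)$, with values in $[-\infty,+\infty[$, and strictly decreasing in $R$ where finite. Since $A$ is compact, $V$ has the same properties and the set of maximizers is compact and upper semicontinuous. Finally, $V$ is negative for large $R$, and it tends to $\E^{\bar a}[X]-\inf I>0$ as $R\to-\infty$.
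\end{proof}

\begin{lem}\label{l:bump}
Let $c_0$ have threshold $0$, let $Z=\{a:F_{c_0}(a,0)=0\}$ and let $k\ge2$. The following holds for all small $\zeta>0$. If $b\in Z$, $T=[b-\zeta,b+\zeta]\subset[\min Z,\max Z]$ and $z\in[0,\zeta^{k+1}]$, then there is a smooth function $\psi$, supported in the interior of $T$, such that
\[
c_0+\psi\in\Bc^k_\zeta(c_0)\qquad\text{and}\qquad\max_TF_{c_0+\psi}(\cdot,z)=0.
\]
\end{lem}

\begin{proof}
Fix a smooth function $\chi$ supported in $\left]-1,1\right[$, with $\chi(0)=0$ and $\chi'(0)=-1$. Set $\psi_\tau(a):=\tau\zeta\chi((a-b)/\zeta)$. For $\tau=0$, the maximum in the statement is non-positive. Adding $\psi_\tau$ leaves $c_0(b)$ unchanged and lowers $c_0'(b)$ by $\tau$. Near the compact set $\{(a,c_0(a),c_0'(a)):a\in Z\}$, the derivative $\partial_y\Phi$ is bounded, and $\partial_\beta\Phi$ is negative and bounded away from zero. Hence $F_{c_0+\psi_\tau}(b,z)\ge0$ for $\tau=Cz$, where $C$ does not depend on $b$, $z$ or $\zeta$. By continuity, the maximum vanishes for some $\tau\in[0,Cz]$. For this $\tau$, the $C^k$ norm of $\psi_\tau$ is $O(\tau\zeta^{1-k})=O(\zeta^2)$.
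\end{proof}

\section{Density of problems with a continuum of solutions}

\begin{lem}\label{l:dense}
Suppose that the cost $c$ has an optimal action $a^\star\in\left]\underline a,\bar a\right[$ at its threshold. Then every $C^2$-neighborhood of $c$ contains a cost $\tilde c$ with $\Lambda(\tilde c)>0$.
\end{lem}

\begin{proof}
We may assume that the threshold is $0$. By \eqref{e:Phibeta} and the implicit function theorem, near $(a^\star,c(a^\star),c'(a^\star))$ the equation $\Phi(a,y,\beta)=p$ can be written as $\beta=G(a,y,p)$, with $G$ smooth. We work on a small fixed interval $[a^\star-\rho,a^\star+\rho]$.

For small $s>0$, let $\phi_s:=F_c(\cdot,s^2)$. On this interval, $\phi_s\le-s^2/C$ for a constant $C>0$, and $c'=G(a,s^2+c,\phi_s)$. Since $a^\star$ is an interior maximizer of $F_c(\cdot,0)$ with value zero, we have $\phi_s=O(s^2)$ and $\phi_s'=O(s)$ for $|a-a^\star|\le2s$. Take a smooth function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $\left]-2,2\right[$, and set
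\[
\hat\phi(a):=\Big(1-\chi\Big(\frac{a-a^\star}s\Big)\Big)\phi_s(a).
\]
The difference $\hat\phi-\phi_s$ is $O(s^2)$, has derivative $O(s)$, and is supported in an interval of length $4s$.

Let $\hat c$ solve $\hat c'=G(a,s^2+\hat c,\hat\phi)$, with $\hat c=c$ to the left of $a^\star-2s$. By Gr\"onwall's inequality, $\hat c$ exists up to $a^\star+\rho$ and $\hat c-c=O(s^3)$. The equation and its derivative then give $\|\hat c-c\|_{C^2}=O(s)$, and also $\hat c'-c'=O(s^3)$ to the right of $a^\star+2s$. Using a fixed smooth cutoff on $[a^\star+\rho/2,a^\star+\rho]$, we join $\hat c$ to $c$. This yields a cost $\tilde c$ with $\|\tilde c-c\|_{C^2}=O(s)$.

On $[a^\star-\rho,a^\star+\rho/2]$ we have $F_{\tilde c}(\cdot,s^2)=\hat\phi\le0$, with equality on $[a^\star-s,a^\star+s]$. On the cutoff interval, $F_{\tilde c}(\cdot,s^2)=\phi_s+O(s^3)<0$. The remaining actions are unaffected and make a loss at level $s^2$. Thus $\tilde c$ has threshold $s^2$, at which a whole interval of actions is optimal. By Lemma~\ref{l:formulas}(ii), $\Lambda(\tilde c)>0$.
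\end{proof}

\end{document}
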